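\documentclass[letterpaper,10pt,twocolumn]{article}

\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amsfonts}
\usepackage[numbers]{natbib}
\usepackage{tikz}

\title{\LARGE\bf Ruling Out Bad Local Minima\\With Just Two Parabolas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{sohl2019} showed that two auxiliary parameters suffice to rid any loss with minimum value zero of its bad local minima.
Their proof solves a pair of simultaneous stationarity equations.
We prove the same theorem without solving either equation.
The modified loss is a sum of two parabolas in one auxiliary parameter, so it can be stationary only between their vertices, and there it has negative slope in the other.
\end{abstract}

\section{Ruling out bad local minima}\label{sec main}

Let $L(\theta)$ be any real-valued loss with $\min_\theta L(\theta)=0$, and let $\lambda>0$. Following \citet{sohl2019}, introduce parameters $a,b\in\mathbb{R}$ and set
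\begin{align}
\tilde L(\theta,a,b)=L(\theta)\left(1+(ae^b-1)^2\right)+\lambda a^2 .
\label{eq loss}
\end{align}
Their theorem says that \emph{the gradient of $\tilde L$ in $(a,b)$ vanishes only where $L(\theta)=0$ and $a=0$. In particular, every critical point and every local minimum of $\tilde L$ minimizes both $L$ and $\tilde L$ globally.} No regularity of $L$ is assumed.

To see why, suppose $L(\theta)>0$. The two terms of Equation~\ref{eq loss} are upward parabolas in $a$, with vertices at $e^{-b}$ and $0$, so their sum is stationary only strictly between these points, where $0<ae^b<1$. But there, raising $b$ moves $ae^b$ toward $1$ at no cost in the regularizer, so $\partial_b\tilde L<0$. This leaves only $L(\theta)=0$, for which $\tilde L$ is just $\lambda a^2$.

Figure~\ref{fig parabolas} illustrates the argument, and Appendix~\ref{app proof} writes it out formally.

\section{Is this simpler?}

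The only earlier proof we know is in the appendix of \citet{sohl2019}. It computes both auxiliary derivatives, combines the resulting equations to obtain $a=0$, and substitutes this back to obtain $L(\theta)=0$. The middle step amounts to the identity $a\,\partial_a\tilde L-\partial_b\tilde L=2\lambda a^2$. The same cancellation is used by \citet{liang2018} and \citet{kawaguchi2020} to show that an added neuron is inactive. Their theorems on neural networks need further arguments, and we do not reprove them.

Our proof drops the formula for $\partial_a\tilde L$, the cancellation, and the back-substitution. In their place it uses the familiar fact that a sum of two upward parabolas has its vertex between theirs. The original was already only a few lines long, so the saving is in computation rather than length. What remains is to read off one sign.

That sign also points to a known limitation of the construction \citep{sohl2019,kawaguchi2020}: when $L(\theta)>0$ and $a$ is optimal, it always pays to increase $b$. The bad minima therefore persist at infinity. This is described informally in \citep{sohl2019}, and Appendix~\ref{app infinity} verifies it for completeness. The proof of the theorem does not use that appendix.

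\begin{figure}[t]
\centering
\begin{tikzpicture}[x=2.7cm,y=1.05cm,font=\small]
\fill[black!10] (0,0) rectangle (1,3.6);
\draw[->] (-0.6,0) -- (1.7,0) node[right] {$a$};
\draw[dashed] plot[domain=-0.5:1.5,samples=50] (\x,{(\x)*(\x)});
\draw[dashed] plot[domain=-0.5:1.5,samples=50] (\x,{1+(\x-1)*(\x-1)});
\draw[very thick] plot[domain=-0.5:1.5,samples=50] (\x,{1+(\x-1)*(\x-1)+(\x)*(\x)});
\node[right] at (1.5,3.5) {$\tilde L$};
\node[right] at (1.5,2.25) {$\lambda a^2$};
\node[right] at (1.5,1.25) {first term};
\fill (0,0) circle (1.5pt);
\fill (1,1) circle (1.5pt);
\fill (0.5,1.5) circle (2pt);
\node[below] at (0,0) {$0$};
\node[below] at (1,0) {$e^{-b}$};
\node at (0.5,3) {$\partial_b\tilde L<0$};
\end{tikzpicture}
\caption{\textbf{When $L(\theta)>0$, the two auxiliary derivatives never vanish together.}
The two terms of $\tilde L$ (dashed) and their sum (solid), for $L(\theta)=\lambda=1$ and $b=0$. The slopes of the terms can cancel only in the shaded open interval, throughout which $\partial_b\tilde L$ is negative.}
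\label{fig parabolas}
\end{figure}

\section*{Acknowledgments}

The construction, the theorem, and the expression for $\partial_b\tilde L$ below are due to \citet{sohl2019}, who built on \citep{liang2018,kawaguchi2020}. We claim only the change of proof.

\appendix

\section{No critical point of $\tilde L$ has positive loss}\label{app proof}

Fix $\theta$ with $L(\theta)>0$, and write $u=ae^b$. As functions of $a$, the two terms of $\tilde L$ are upward parabolas with distinct vertices $e^{-b}$ and $0$. Their slopes never vanish together, and have opposite signs only for $0<a<e^{-b}$. So $\partial_a\tilde L=0$ requires $0<u<1$, and then $\partial_b\tilde L=2L(\theta)\,u(u-1)<0$.

Hence $L(\theta)=0$ wherever the gradient in $(a,b)$ vanishes. For such $\theta$ we have $\tilde L=\lambda a^2$, which is stationary exactly at $a=0$. There the nonnegative functions $L$ and $\tilde L$ are both zero, and so globally minimal. This covers all local minima of $\tilde L$, because $\tilde L$ is smooth in $(a,b)$ for each fixed $\theta$.

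\section{Bad local minima of $L$ move to infinity}\label{app infinity}

Let $\theta^*$ minimize $L$ on a neighborhood $U$, with $\ell=L(\theta^*)>0$. For $\theta\in U$,
\[
\tilde L(\theta,a,b)-\ell\;\ge\;\ell\,(u-1)^2+\lambda a^2\;>\;0,
\]
where the last inequality holds because $a=0$ gives $u=0$. Meanwhile $\tilde L(\theta^*,e^{-b},b)=\ell+\lambda e^{-2b}$ tends to $\ell$ as $b\to\infty$. So the infimum of $\tilde L$ on $U\times\mathbb{R}^2$ is $\ell$, and it is not attained. By the displayed bound, every sequence in $U\times\mathbb{R}^2$ along which $\tilde L\to\ell$ has $a\to0$ and $u\to1$. Then $e^{-b}=a/u\to0$, that is, $b\to\infty$.

\end{document}
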